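# A Characterization of Continuous Models Whose Maximum Likelihood Estimate Is Always an Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate of the mode of a triangular distribution can always be found among the observations. We determine when this happens for models with positive, jointly continuous densities, in which the sample and parameter spaces are the same compact metric space and a single observation is its own unique estimate. On a connected space, the property holds if and only if some Feller process hits each point almost surely and makes the log-likelihood of each observation a submartingale until that observation is hit. A compact metric space carries a model with the property if and only if its topological dimension is at most one. In particular, no such model exists on a Euclidean ball of dimension two or more. An example shows that the classical explanation, convexity between the observations, does not cover every case.

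## 1 Introduction

Let $X\in(0,1)$ have the triangular density with mode $\theta\in(0,1)$,

$$f_\theta(x)=2\min\left\{\frac{x}{\theta},\frac{1-x}{1-\theta}\right\},\tag{1}$$

and let $\mathcal L_n(\theta)=\prod_{i=1}^n f_\theta(x_i)$ be the likelihood of a sample. Oliver (1972) discovered that

$$\sup_\theta \mathcal L_n(\theta)=\max_{1\le j\le n}\mathcal L_n(x_j)\quad\text{for every } n \text{ and all } x_1,\dots,x_n.\tag{2}$$

We call (2) the *Oliver property*. It reduces a non-concave maximum likelihood (ML) problem to a comparison of $n$ numbers. Huang and Shen (2007) and Nguyen and McLachlan (2016) studied how many of these numbers must be computed on average, and the latter authors proposed carrying the analysis to other families. This raises the more basic question of which families satisfy (2).

Known examples include the unimodal two-sided power distributions (Kotz and Van Dorp, 2004, Ch. 3) and the densities proportional to $\exp(-|x-\theta|^\alpha)$ with $0<\alpha\le1$. They are all univariate, and they share one proof: the log-likelihood is convex between consecutive observations. One would like to know whether convexity is the only mechanism, and whether a multivariate model can be fitted exactly by searching its own sample.

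Classical ML characterizations prescribe the estimator and identify the family, as in Gauss's derivation of the normal law from the sample mean; see Teicher (1961) and Duerinckx et al. (2014). They do not apply here, since (2) does not say which observation is selected.

The closer relative of (2) is in potential theory. It is the maximum principle of Frostman (1935) for the kernel $\log f_\theta(x)$. Maximum principles were studied for finite matrices by Choquet and Deny (1956) and for non-symmetric kernels by Kishi (1963). Hunt (1957) constructed Markov processes from kernels that satisfy the stronger *complete* maximum principle.

In this article, we consider positive and jointly continuous densities for which a single observation is its own unique estimate. We prove that, on a compact connected space, (2) is equivalent to a submartingale property along a Markov process that hits points. For (1), the process is a classical diffusion. Processes with jumps give examples that no reparametrization makes convex between the observations.

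We then prove that a compact metric space carries such a model exactly when its topological dimension is at most one. The impossibility of a multivariate version needs no symmetry, differentiability or group structure. It rests on a result of separate interest: a Feller process on a compact metric space of dimension at least two cannot hit each point with positive probability.

Section 2 contains the general results. Section 3 treats the triangular distribution and other models on an interval, and Section 4 gives examples. All proofs of numbered statements are in Section 5.

## 2 General Results

Let $\Theta$ be a nonempty metric space, which serves as both sample space and parameter space. By a *model* we mean a family of probability densities $f_\theta$, $\theta\in\Theta$, with respect to a Borel measure of full support, such that:

- **(A1)** $f_\theta(x)$ is finite, positive and jointly continuous.
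- **(A2)** For each $x$, the function $\theta\mapsto f_\theta(x)$ has the unique maximizer $\theta=x$.

Given (2), assumption (A2) only excludes ties when $n=1$.

A *loss* is a continuous function $\rho:\Theta^2\to[0,\infty)$ that vanishes exactly on the diagonal. It need not be symmetric. Every model has the loss $\rho(\theta,x)=\log f_x(x)-\log f_\theta(x)$, and (2) becomes

$$\min_{1\le j\le n}\sum_{i=1}^n\rho(x_j,x_i)\le\sum_{i=1}^n\rho(\theta,x_i)\quad\text{for all } n \text{ and } \theta,x_1,\dots,x_n\in\Theta.\tag{3}$$

We say that a loss has the Oliver property if (3) holds. The property is inherited by subsets of $\Theta$. Our starting point is its dual form.

**Lemma 1.** *Let $\rho$ be a loss with the Oliver property, let $\theta\in\Theta$, and let $S\subset\Theta$ be nonempty and compact. There is a probability measure $\nu$ on $S$ such that*

$$\int\rho(y,x)\,\nu(dy)\le\rho(\theta,x)\quad\text{for all }x\in S.$$

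These measures can be assembled into a single process. By a Feller process $Z$ on a compact space, we mean the càdlàg strong Markov process of a conservative, strongly continuous Markov semigroup on $C(\Theta)$. Write $T_S=\inf\{t\ge0:Z_t\in S\}$ and $T_x=T_{\{x\}}$.

**Theorem 1.** *Let $\rho$ be a loss on a compact connected metric space $\Theta$. The following are equivalent.*

*(i) The loss has the Oliver property.*

*(ii) There is a Feller process $Z$ on $\Theta$ such that, for every starting point and every $x\in\Theta$, the time $T_x$ is almost surely finite and $\rho(Z_{t\wedge T_x},x)$ is a supermartingale.*

*If these conditions hold, $Z$ can be chosen to have bounded mean hitting times and any prescribed stationary distribution of full support.*

*Remark* 1. For a model, (ii) says that $\log f_{Z_t}(x)$ is a submartingale until $Z$ reaches $x$. One process serves for all samples. Since (3) involves only finitely many points, Theorem 1 also settles the case of an arbitrary interval of the line, by restriction to its compact subintervals.

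To find the spaces on which such a process can live, we extend Lévy's theorem that planar Brownian paths have zero area.

**Lemma 2.** *Let $Y=M+A$ take values in $\mathbb R^2$, where $M$ is a càdlàg martingale with $\mathbb E|M_t|^2<\infty$ for all $t$, and $A$ is Lipschitz with a nonrandom constant. Almost surely, the closure of $Y([0,t])$ has zero area for every $t$.*

Below, $\dim$ denotes topological (covering) dimension.

**Theorem 2.** *Let $Z$ be a Feller process on a compact metric space $\Theta$. If there is a starting point $\theta$ such that $\mathbb P_\theta(T_x<\infty)>0$ for every $x\in\Theta$, then $\dim\Theta\le1$.*

*Remark* 2. Hino (2013) bounded the martingale dimension of symmetric diffusions on certain self-similar fractals by mapping them into Euclidean space. We also use a map into Euclidean space, but require neither reversibility nor continuous paths.

For the converse we must turn a loss into a model. Dividing $e^{-\rho}$ by a normalizing function of $\theta$ could destroy (2). The next result shows that no such division is needed. Its fixed-point step is a finite-kernel case of the existence theorem of Kishi (1963).

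**Lemma 3.** *Let $\rho$ be a loss with the Oliver property on a compact metric space. There is a finite measure of full support with respect to which $f_\theta(x)=e^{-\rho(\theta,x)}$ is a probability density for every $\theta$.*

**Theorem 3.** *For a compact metric space $\Theta$, the following are equivalent.*

*(i) Some model on $\Theta$ has the Oliver property.*

*(ii) Some loss on $\Theta$ has the Oliver property.*

*(iii) $\dim\Theta\le1$.*

Thus the property can be achieved on every finite network, and even on the Sierpiński carpet and the Menger sponge, but not on a square. In Euclidean space, the obstruction needs neither compactness nor positivity.

**Corollary 1.** *Let $\Theta\subset\mathbb R^d$ be open, with $d\ge2$. Let $f_\theta$, $\theta\in\Theta$, be Lebesgue densities on $\Theta$ that are finite, jointly continuous and satisfy (A2). For every $\theta_0\in\Theta$ and all sufficiently large $n$, there is positive probability that no observation in an IID sample of size $n$ from $f_{\theta_0}$ maximizes the likelihood.*

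*Remark* 3. Theorem 3 also applies to clustering. For every continuous dissimilarity on $\mathbb R^d$, $d\ge2$, that vanishes exactly on the diagonal, there is a data set whose best medoid is strictly worse than some unrestricted center.

## 3 Triangular Distribution

The loss of (1) is $\log(\theta/x)$ for $\theta\ge x$ and $\log[(1-\theta)/(1-x)]$ for $\theta\le x$. Consider the Jacobi diffusion with generator

$$Lu=[\theta(1-\theta)u']',$$

whose stationary distribution is uniform. Since $L\log\theta=L\log(1-\theta)=-1$, Dynkin's formula gives $\mathbb E_\theta T_x=\rho(\theta,x)$. That is,

$$f_\theta(x)=2\exp(-\mathbb E_\theta T_x).\tag{4}$$

The triangular ML estimate is therefore the starting point that minimizes the sum of the mean times to reach the observations. Running the same diffusion at other constant speeds gives the losses of the unimodal two-sided power distributions.

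The convexity argument proves more than (2), since it excludes local peaks between the observations. When each single-observation likelihood is strictly unimodal, this stronger property characterizes convexity up to reparametrization.

**Theorem 4.** *Let $\rho$ be a loss on $[0,1]$ such that each $\rho(\cdot,x)$ is strictly decreasing on $[0,x]$ and strictly increasing on $[x,1]$. The following are equivalent.*

*(i) For every sample, $U=\sum_i\rho(\cdot,x_i)$ satisfies $U(\theta)\ge\min\{U(a),U(b)\}$ whenever $a<\theta<b$ and $(a,b)$ contains no observation.*

*(ii) There is an increasing homeomorphism $s$ of $[0,1]$ such that each $\rho(\cdot,x)$ is a concave function of $s$ on $[0,x]$ and on $[x,1]$.*

## 4 Examples

**A model without convexity.** On the circle of circumference $2\pi$, let $t\in[0,\pi]$ be the distance from $\theta$ to $x$. Consider the location family $f_\theta(x)\propto e^{-r(t)}$, where

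$$r(t)=t(\pi-t)+\pi\,\frac{\sinh(\pi/2)+\sinh(t-\pi/2)}{\cosh(\pi/2)}.$$

Since $r'(\pi)=0$, the loss $\rho(\cdot,x)$ is twice continuously differentiable away from $x$. Let

$$Lu(\theta)=u''(\theta)+\tfrac12[u(\theta+\pi)-u(\theta)],$$

which generates a Brownian motion with jumps to the antipode. Substitution gives $L\rho(\cdot,x)=-2$ away from $x$.

If $U=\sum_i\rho(\cdot,x_i)$ had a global minimum outside the sample, then $LU\ge0$ there, whereas $LU=-2n$. Hence every ML estimate is an observation. However, $r''(\pi)=\pi\tanh(\pi/2)-2>0$. The likelihood of a single observation thus has a strict local maximum at its antipode, and no change of coordinate makes the log-likelihood convex there.

**The assumptions on the loss.** On the square, $|\theta_1-x_1|$ satisfies (3) but vanishes off the diagonal. If $\iota$ is a Borel injection of the square into the line, then $|\iota(\theta)-\iota(x)|$ satisfies (3) but is discontinuous. Neither requirement can therefore be dropped from Theorem 3(ii).

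**Connectedness.** Adjoin to the circle an isolated point $*$ at distance $\pi$ from all other points, and let $\rho$ be the distance. The Oliver property holds, because sums of arc distances are concave between observations and never exceed $n\pi$.

For antipodal $x,x'$, the function $\rho(\cdot,x)+\rho(\cdot,x')$ equals $\pi$ on the circle and $2\pi$ at $*$. A process as in Theorem 1(ii), started on the circle, cannot reach $*$ before $\{x,x'\}$. Alternating between two such pairs shows that it never reaches $*$. Thus Theorem 1 needs connectedness.

## 5 Proofs of Theorems

### 5.1 Proof of Lemma 1

Empirical measures are weakly dense among the probability measures on $S$. By (3) and continuity, every probability measure $\mu$ on $S$ satisfies

$$\min_{y\in S}\int[\rho(y,x)-\rho(\theta,x)]\,\mu(dx)\le0.$$

The minimax theorem for a continuous payoff on compact spaces (Glicksberg, 1952) provides the required mixed strategy $\nu$. ∎

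### 5.2 Proof of Theorem 1

Suppose that (ii) holds, and let $S$ be the set of observations. Then $Z_{T_S}\in S$, and optional stopping gives

$$\mathbb E_\theta\sum_i\rho(Z_{T_S},x_i)\le\sum_i\rho(\theta,x_i).$$

This proves (i).

Now assume (i). We may suppose that $\Theta$ has more than one point. Fix a probability measure $m$ of full support. We construct $Z$ from finite chains, much as reversible processes are constructed from finite electrical networks [cf. Kigami (2001, Ch. 2)].

*Step 1: finite chains.* Let $F\subset\Theta$ be finite, with at least two points, and let $\eta>0$. We claim that there is an irreducible continuous-time chain on $F$ such that

$$\mathbb E_\theta\,\rho(Z_{T_S},x)\le\rho(\theta,x)+\eta\quad\text{for all }\theta\in F\text{ and }x\in S\subset F.\tag{5}$$

Begin with no permitted moves. At stage $l$, if the directed graph of permitted moves has a closed communicating class $C_l\ne F$, choose a point of $C_l$. Add a move from that point whose destination has the law given by Lemma 1 with $S=F\setminus C_l$. Each stage adds a new arc, so the procedure stops after some number $k$ of stages, with an irreducible graph.

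Give the moves rates $\delta_1\ge\dots\ge\delta_k>0$. Under moves $1,\dots,l-1$, the set $C_l$ is closed and communicating. For any $\eta'>0$, we can therefore choose the rates successively so small that the following holds for each $l$: from any point of $C_l$, with probability at least $1-\eta'$, the chain visits all of $C_l$ before making any move numbered $l$ or higher.

Fix $x$, and call move $l$ *bad* if $x\in C_l$. By the strong Markov property at the first entrance to each $C_l$, a bad move occurs before $T_x$ with probability at most $k\eta'$. If the bad moves are suppressed, $\rho(Z_t,x)$ is a nonnegative supermartingale. Coupling the two chains bounds the left side of (5) by $\rho(\theta,x)+k\eta'\max\rho$. Taking $\eta'$ small proves the claim.

*Step 2: identities.* Consider an irreducible chain on $F$ with generator $Q$ and stationary law $m_F$. Put

$$h(\theta,x)=\mathbb E_\theta T_x,\qquad R(x,y)=h(x,y)+h(y,x).$$

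Both satisfy the triangle inequality. We derive some standard identities [cf. Aldous and Fill (2002, Ch. 2)].

A first-step argument and stationarity give $Qh(\cdot,x)=\mathbb 1_{\{x\}}/m_F(x)-1$. Hence

$$Q\sum_x a_xh(\cdot,x)=a/m_F\quad\text{whenever }\sum_xa_x=0.\tag{6}$$

In particular, every function $u$ equals a constant plus $\sum_xa_xh(\cdot,x)$, with $a=m_F\,Qu$.

For $u(y)=\mathbb P_y(T_z<T_x)$, the coefficients vanish outside $\{x,z\}$. The values $u(x)=0$ and $u(z)=1$ force $a_x=1/R(x,z)$, and so

$$\mathbb P_y(T_z<T_x)\,R(x,z)=h(y,x)+h(x,z)-h(y,z).$$

Interchanging $x$ and $y$ and adding gives, for distinct $x,y,z$,

$$R(x,y)=\mathbb P_y(T_z<T_x)\,R(x,z)+\mathbb P_x(T_z<T_y)\,R(y,z).\tag{7}$$

For $S\subset F$, write $H_S\varphi(\theta)=\mathbb E_\theta\varphi(Z_{T_S})$. For distinct $y,z\in S$, set $c(y,z)=m_F(y)\,QH_S\mathbb 1_{\{z\}}(y)$. The function $H_S\mathbb 1_{\{z\}}$ lies between $0$ and $\mathbb P_\cdot(T_z<T_y)$, and the latter vanishes at $y$. Thus $0\le c(y,z)\le1/R(y,z)$.

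Moreover, $c(y,\cdot)$ is proportional to the law of the first point of $S\setminus\{y\}$ reached from $y$. Since $QH_S\varphi$ vanishes outside $S$, we obtain, for $|S|\ge2$,

$$H_S\varphi=b+\sum_{y\in S}a_yh(\cdot,y),\qquad a_y=c_y\left[H_{S\setminus\{y\}}\varphi(y)-\varphi(y)\right].\tag{8}$$

Here $b$ is a constant, $\sum_ya_y=0$, and $0\le c_y\le\sum_{z\in S\setminus\{y\}}1/R(y,z)$.

*Step 3: a limit kernel.* Take increasing finite sets $F_N$ with $|F_1|\ge2$ and dense union $D$. Take strictly positive probability measures $m_N$ on $F_N$ that converge weakly to $m$, and chains satisfying (5) with $\eta=1/N$.

Changing holding rates does not affect (5). We can therefore arrange that the $N$th chain has stationary law $m_N$ and that $\max R_N=1$.

By (5) with $S=\{x,z\}$,

$$\mathbb P_y(T_z<T_x)\,\rho(z,x)\le\rho(y,x)+1/N.$$

When $x$ and $y$ are close, some $z\in F_1$ is bounded away from both. Thus (7) gives

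$$R_N(x,y)\le C\,[\rho(x,y)+\rho(y,x)+1/N],$$

with $C$ independent of $N,x,y$. For pairs that are not close, this bound follows from $R_N\le1$. Also,

$$|h_N(\theta,x)-h_N(\theta',x')|\le R_N(\theta,\theta')+R_N(x,x').$$

The Arzelà–Ascoli diagonal argument now gives a subsequence and a continuous $h:\Theta^2\to[0,1]$ with $\max_{F_N^2}|h_N-h|\to0$. From here on, $h$ denotes this limit. The function $R(x,y)=h(x,y)+h(y,x)$ is a continuous pseudometric with maximum $1$.

*Step 4: $R$ separates points.* Suppose that $x\ne y$, $R(x,y)=0$ and $R(x,z)>0$. Choose $x_N,y_N,z_N\in F_N$ converging to $x,y,z$. By (7), $p_N=\mathbb P_{y_N}(T_{z_N}<T_{x_N})\to0$. By (5),

$$(1-p_N)\,\rho(x_N,z_N)\le\rho(y_N,z_N)+1/N.$$

Hence $\rho(x,z)\le\rho(y,z)$.

An equivalence class $E$ of the relation $R=0$ is closed and is not all of $\Theta$. By connectedness, some $y\in E$ is a limit of points $z\notin E$. Letting $z\to y$ gives $\rho(x,y)=0$ for every $x\in E$. Thus $E=\{y\}$.

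*Step 5: the generator.* Write $Vg=\int h(\cdot,x)g(x)\,m(dx)$, and let

$$\mathcal D=\left\{b+Vg:\ b\in\mathbb R,\ g\in C(\Theta),\ \textstyle\int g\,dm=0\right\}.$$

We first show that $\mathcal D$ is dense in $C(\Theta)$. Fix $\varphi\in C(\Theta)$ and a finite $S\subset D$ with $|S|\ge2$. By Step 4, the coefficients in (8) remain bounded as $N\to\infty$. Along a subsequence, $H_S\varphi$ therefore converges to

$$u_S=b+\sum_{y\in S}a_yh(\cdot,y),\qquad\sum_ya_y=0.\tag{9}$$

Since $m$ has full support, each point mass can be replaced by a continuous $m$-density concentrated near that point. Hence $u_S$ is in the closure of $\mathcal D$.

Given $\epsilon>0$, compactness provides $C_\epsilon$ such that $|\varphi(y)-\varphi(x)|\le\epsilon+C_\epsilon\rho(y,x)$ for all $x,y$. By (5),

$$|u_S(\theta)-\varphi(x)|\le\epsilon+C_\epsilon\rho(\theta,x)\quad\text{for all }\theta\in\Theta\text{ and }x\in S.$$

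Taking $x$ nearest to $\theta$ shows that $u_S\to\varphi$ uniformly as $S$ increases to $D$. This proves density.

Next let $u=b+Vg\in\mathcal D$. On $F_N$, put

$$g_N=g-\int g\,dm_N,\qquad u_N=b+\int h_N(\cdot,x)g_N(x)\,m_N(dx).$$

These converge uniformly to $g$ and $u$, and $Q_Nu_N=g_N$ by (6). The maximum principle for finite chains passes to the limit and gives

$$\min(\lambda u-g)\le\lambda u\le\max(\lambda u-g)\quad\text{for all }\lambda>0.\tag{10}$$

For $0<\lambda<1/2$ and any $\varphi\in C(\Theta)$, the equation $\lambda(b+Vg)-g=\varphi$ has a solution. Indeed, if $\Pi$ subtracts the $m$-mean, then $g\mapsto\lambda\Pi Vg-\Pi\varphi$ is a contraction. Its fixed point determines $g$, and $b$ adjusts the mean.

The linear relation $u\mapsto g$ is thus densely defined and dissipative, and it satisfies the range condition. By the Hille–Yosida theorem for linear relations (Ethier and Kurtz, 1986, Sec. 1.4), it is a single-valued operator $L$ that generates a strongly continuous contraction semigroup. The semigroup is positive by (10) and conservative because $L1=0$. It preserves $m$, because $\int Lu\,dm=0$.

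Let $Z$ be the associated Feller process. It is quasi-left-continuous: if stopping times $\tau_k$ increase to a finite $\tau$, then $Z_{\tau_k}\to Z_\tau$ almost surely (Blumenthal and Getoor, 1968, Thm. I.9.4).

*Step 6: verification of (ii).* Let $B$ be a closed ball of positive radius about $x$. Let $g+1$ be a continuous $m$-density supported in $B$. Then $|Vg|\le1$, and $LVg=-1$ outside $B$. Dynkin's formula gives $\mathbb E_\theta T_B\le2$. As the radius decreases to zero, quasi-left-continuity gives $T_B\uparrow T_x$. Hence $\mathbb E_\theta T_x\le2$.

Take $x'\in D$ in the interior of $B$, and use (9) with $\varphi=\rho(\cdot,x')$ and $x'\in S$. By (5) and (8), the limiting coefficients satisfy $a_y\le0$ for every $y\ne x'$. The approximation in Step 5 therefore expresses $\rho(\cdot,x')$ as a uniform limit of functions $u\in\mathcal D$ with $Lu\le0$ outside $B$. Letting $x'\to x$, the same is true of $\rho(\cdot,x)$.

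Thus $\rho(Z_{t\wedge T_B},x)$ is a supermartingale. Shrinking $B$, and using quasi-left-continuity and bounded convergence, completes the proof. ∎

### 5.3 Proof of Lemma 2

Fix $t$. For a càdlàg path $W$ on $[0,t]$, mark the successive times at which it has moved by at least $\epsilon$ since the preceding mark, starting from time $0$. Let $n_\epsilon(W)$ be the number of these times. If $W$ has total variation $v$, then $n_\epsilon(W)\le v/\epsilon$. If $W$ is a square-integrable martingale, orthogonality of increments gives

$$\epsilon^2\,\mathbb E\,n_\epsilon(W)\le\mathbb E|W_t-W_0|^2.\tag{11}$$

Write $M=M_0+M^c+M^d$, with $M^c$ continuous and $M^d$ purely discontinuous. Fix $\delta>0$. On $[0,t]$, the process $M^d$ is the sum of a martingale of integrable variation and a martingale whose terminal second moment is at most $\delta$ (Dellacherie and Meyer, 1982, Ch. VIII).

Let $\gamma$ be the inverse of $r\mapsto r+\operatorname{tr}\langle M^c\rangle_r$. It is continuous and strictly increasing, with $\gamma(s)\le s$ and $\gamma(s)\to\infty$. The martingale $M^c_{\gamma(s)}$ has absolutely continuous brackets. On an extended probability space it can therefore be written as $\int_0^s\sigma\,dB$, where $B$ is a planar Brownian motion and $\|\sigma\|\le1$ in Hilbert–Schmidt norm (Karatzas and Shreve, 1991, Thm. 3.4.2).

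Choose an adapted step process $\sigma'$, on a finite deterministic partition, with $\|\sigma'\|\le1$ and $\mathbb E\int_0^t\|\sigma-\sigma'\|^2ds\le\delta$. Then

$$Y_{\gamma(s)}=\int_0^s\sigma'\,dB+W_s,\qquad 0\le s\le t.$$

Here $W$ is the sum of a process of integrable variation and two terms for which the left side of (11) is at most $\delta$. Cut $[0,t]$ at the marks of these three terms and at the steps of $\sigma'$. Between cuts, $\sigma'$ is constant and $W$ stays in a ball of radius $3\epsilon$. The number $N_\epsilon$ of cuts satisfies

$$\limsup_{\epsilon\to0}\epsilon^2\,\mathbb EN_\epsilon\le2\delta.$$

Now fix $K\ge1$, and divide $B$ into blocks at the successive times at which it has moved by $K\epsilon$. Let $\xi_j$ be the number of closed $\epsilon$-balls needed to cover the $j$th block. The $\xi_j$ are IID, their law does not depend on $\epsilon$, and $\xi_j\le CK^2$ for an absolute constant $C$.

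A planar Brownian path has zero area (Mörters and Peres, 2010, Thm. 2.24). Scaling and bounded convergence therefore give $\mathbb E\xi_j=K^2\beta(K)$, where $\beta(K)\to0$ as $K\to\infty$. By (11), the expected number of blocks that start in $[0,t]$ is at most $1+2t/(K\epsilon)^2$. Wald's identity, applied to these blocks, gives

$$\limsup_{\epsilon\to0}\epsilon^2\,\mathbb E\sum_j\xi_j\le2t\beta(K).$$

On any part of block $j$ lying between consecutive cuts, the image of $Y\circ\gamma$ is covered by $\xi_j$ balls of radius $4\epsilon$. Each cut adds at most one such part. Hence the closure of $Y([0,\gamma(t)])$ is covered by at most $\sum_j\xi_j+CK^2N_\epsilon$ closed balls of this radius. Letting $\epsilon\to0$, its expected area is at most

$$16\pi\left[2t\beta(K)+2CK^2\delta\right].$$

Let $\delta\to0$, then $K\to\infty$, and finally $t\to\infty$. ∎

### 5.4 Proof of Theorem 2

Let $u=(u_1,u_2)$ have both coordinates in the domain of the generator. By Dynkin's formula, Lemma 2 applies to $u(Z)$. By Fubini's theorem, Lebesgue-almost every point of the plane is almost surely never visited by $u(Z)$. By assumption, every point of $u(\Theta)$ is visited with positive probability. Therefore $u(\Theta)$ has zero area.

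Suppose that $\dim\Theta\ge2$. Then some continuous $\varphi:\Theta\to\mathbb R^2$ has a stable value $p$: for some $\delta>0$, every continuous map within $\delta$ of $\varphi$ takes the value $p$ (Hurewicz and Wallman, 1941, Thm. VI 2). By translation, the image of every continuous map within $\delta/2$ of $\varphi$ contains a disc about $p$. Since the domain of the generator is dense in $C(\Theta)$, this is a contradiction. ∎

### 5.5 Proof of Lemma 3

For a probability measure $\mu$, put $G_\mu(\theta)=\int e^{-\rho(\theta,x)}\mu(dx)$. Associate with $\mu$ the set of probability measures supported on the minimizers of $G_\mu$. This correspondence has nonempty convex values and a weakly closed graph, so it has a fixed point $\mu$ (Glicksberg, 1952). Thus $G_\mu$ equals its minimum $c>0$ throughout the support $S$ of $\mu$.

Fix $\theta\in\Theta$, and take $\nu$ on $S$ from Lemma 1. By Jensen's inequality,

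$$c\le G_\mu(\theta)\le\int\exp\left(-\int\rho(y,x)\,\nu(dy)\right)\mu(dx)\le\int G_\mu\,d\nu=c.$$

Hence $G_\mu\equiv c$, and equality holds at each step. Strict convexity and continuity then give $\rho(y,x)=\rho(\theta,x)$ for every $x\in S$ and every $y$ in the support of $\nu$. Taking $x=y$ shows that $\theta=y\in S$. Thus $S=\Theta$, and $\mu/c$ is the required measure. ∎

### 5.6 Proof of Theorem 3

Conditions (i) and (ii) are equivalent by Lemma 3.

If (ii) holds, the loss has the Oliver property on each connected component of $\Theta$. By Theorems 1 and 2, every component has dimension at most one. The dimension of a compact metric space is the supremum of the dimensions of its components [Hurewicz and Wallman (1941, Thm. VI 7), applied to the map onto the zero-dimensional space of components]. This proves (iii).

Now assume (iii). We construct a loss explicitly. The construction is modelled on the spaces of Laakso (2000) and the diffusions on them of Barlow and Evans (2004).

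*Coordinates.* Since $\dim\Theta\le1$, there is a continuous $\varphi:\Theta\to(0,1)$ whose level sets are totally disconnected (Hurewicz, 1933). Consider all pairs $(I,C)$ in which $I\subset[0,1]$ is a closed interval with distinct rational endpoints and $C$ is open and closed in $\varphi^{-1}(I)$. There are countably many such pairs.

Suppose that $\theta\ne x$ and $\varphi(\theta)=\varphi(x)=t$. The level set splits into two disjoint compact sets, containing $\theta$ and $x$ respectively. Disjoint open neighborhoods of these sets cover $\varphi^{-1}(I)$ for every sufficiently short interval $I$ about $t$. Hence some pair has $t$ in the interior of $I$, $\theta\in C$ and $x\notin C$.

List each pair twice, as $(I_k,C_k)$, $k\ge1$. Choose finite sets $V_k\subset[0,1]$ that contain $0$, $1$ and the endpoints of $I_k$, and whose gaps have length at most $4^{-k}$. Do this so that the sets chosen for the two copies of a pair share no interior point of its interval.

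Let $a_k=-1$ on $C_k$ and $a_k=1$ elsewhere. Then $a_k$ is locally constant outside $\varphi^{-1}(V_k)$. Moreover, distinct points on the same level $t$ are separated by some $a_k$ with $t\notin V_k$.

*The loss.* For a nonempty finite $A\subset\mathbb N$, put $a_A=\prod_{k\in A}a_k$ and $V_A=\bigcup_{k\in A}V_k$. If $t$ and $s$ lie in the same gap $(l,r)$ of $V_A$, let

$$G_A(t,s)=\frac{2(t\wedge s-l)(r-t\vee s)}{r-l},$$

and otherwise let $G_A(t,s)=0$. This function is continuous, and

$$0\le G_A(t,s)\le G_A(s,s)\le4^{-\max A}.$$

Outside $V_A$, the function $G_A(\cdot,s)$ is locally linear, except that its slope drops by $2$ at $s$. With $t=\varphi(\theta)$ and $s=\varphi(x)$, define

$$\rho(\theta,x)=|t-s|+\sum_A\left[G_A(s,s)-a_A(\theta)a_A(x)G_A(t,s)\right].\tag{12}$$

There are $2^{k-1}$ sets with maximum $k$, so the series converges uniformly. Each term is nonnegative. Each term is also continuous, because $G_A$ vanishes wherever $a_A$ can be discontinuous. Clearly $\rho(x,x)=0$. If $\theta\ne x$, then either $t\ne s$ or some term with $A=\{k\}$ is positive. Thus $\rho$ is a loss.

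*The Oliver property.* Inequality (3) is preserved under limits, so it suffices to prove it with (12) truncated to $A\subset\{1,\dots,k\}$. Given a sample, put $s_i=\varphi(x_i)$ and $b_i=(a_1(x_i),\dots,a_k(x_i))$. Up to an additive constant, the total truncated loss is the restriction of

$$U(t,a)=\sum_i\left[|t-s_i|-\sum_{A\ne\emptyset}G_A(t,s_i)\prod_{j\in A}a_jb_{ij}\right],\qquad(t,a)\in[0,1]\times\{\pm1\}^k.$$

Choose a minimizer $(t,a)$ of $U$ with $t$ as large as possible, and let $J=\{j\le k:t\in V_j\}$. At this $t$, the value of $U$ does not depend on the signs indexed by $J$.

Let $\bar U(t')$ be the average of $U(t',a')$ over all $a'$ that agree with $a$ outside $J$. Averaging removes exactly the terms for which $A$ meets $J$. The function $\bar U$ is piecewise linear, is minimized at $t$, and is strictly larger to the right of $t$.

If $t\in\{0,1\}$, then $J=\{1,\dots,k\}$ and $\bar U(t')=\sum_i|t'-s_i|$, which is not minimized at an endpoint. So $0<t<1$, and the slope of $\bar U$ increases strictly at $t$. The increase equals

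$$2\sum_{i:\,s_i=t}\ \prod_{j\notin J}(1+a_jb_{ij}).$$

Therefore some $i$ has $s_i=t$, and $b_i$ agrees with $a$ outside $J$. For this $i$, we have $U(s_i,b_i)=\min U$, which proves (3). ∎

### 5.7 Proof of Corollary 1

By (A2), $f_{\theta_0}(\theta_0)>0$. Hence $f$ is positive on $K\times K$ for a small closed ball $K$ about $\theta_0$, and it defines a loss on $K$. Since $\dim K=d\ge2$, Theorem 3 provides $\theta,x_1,\dots,x_k\in K$ for which (3) fails.

For large $n$, it still fails for a sample of size $n$ in which each $x_i$ is repeated $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ times. By continuity, it fails on a neighborhood of that sample in $\Theta^n$. This neighborhood has positive probability under $f_{\theta_0}$. ∎

### 5.8 Proof of Theorem 4

Sums of concave functions are concave, so (ii) implies (i).

Assume (i). For $a<\theta<b$ and $x\notin(a,b)$, put

$$r_x=\frac{\rho(b,x)-\rho(\theta,x)}{\rho(\theta,x)-\rho(a,x)}>0.$$

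We claim that $r_x\le r_y$ whenever $x\le a$ and $y\ge b$. Otherwise, there are positive integers $p,q$ with

$$\frac{r_y}{r_x}<\frac{p\,[\rho(\theta,x)-\rho(a,x)]}{q\,[\rho(a,y)-\rho(\theta,y)]}<1.$$

The sample with $p$ copies of $x$ and $q$ copies of $y$ then has $U(\theta)<\min\{U(a),U(b)\}$, contradicting (i).

On the dyadic grid of order $N$, define an increasing function $s_N$ with $s_N(0)=0$ and $s_N(1)=1$ by requiring

$$\frac{s_N(b)-s_N(\theta)}{s_N(\theta)-s_N(a)}=\sup_{x\le a}r_x$$

for every three consecutive grid points $a<\theta<b$. By the claim, each $\rho(\cdot,x)$ is concave in $s_N$ on the grid points on either side of $x$.

A subsequence of the $s_N$ converges at all dyadic points. Its limit $s$ satisfies

$$r_x\,[s(\theta)-s(a)]\le s(b)-s(\theta)\le r_y\,[s(\theta)-s(a)]\tag{13}$$

for all dyadic $a<\theta<b$ and all $x\le a$, $y\ge b$.

By (13), if one increment of $s$ vanished, so would the adjoining increments, forcing $s(0)=s(1)$. Thus $s$ is strictly increasing. The upper bound with $a=0$ and $y=1$ gives uniform continuity on $[1/4,1]$. The lower bound with $x=0$ and $b=1$ gives it on $[0,3/4]$. Hence $s$ extends to a homeomorphism of $[0,1]$, and (13) extends by continuity to the concavity required in (ii). ∎
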